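\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{model}{Model}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\square$}

\title{Optimal Regret for Bandits with Dynamic Arm-acquisition Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bandit problem of Kalvit and Zeevi in which arms of two unobservable types are
acquired from a reservoir, and the probability $\alpha_i$ of obtaining the better type
decreases with time or with the number of acquisitions. We give one policy that knows neither
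the gap, the horizon, nor the reservoir, and has sub-linear regret if and only if
$\sum_i\alpha_i=\infty$. Whenever $\liminf_i i\alpha_i>1$, its regret is logarithmic with the
Lai--Robbins constant of the two-armed Bernoulli bandit, and we show that this constant is
optimal. Under decay in time at rate $t^{-\gamma}$, $\gamma<1$, the previous bounds were
$O(n^\gamma\log n)$ for an unknown gap and $O((\log n)^{1/(1-\gamma)})$ for a known one.
When the decay is driven by acquisitions, we determine the optimal order of regret for every
reservoir. When it is driven by time, we also resolve the critical rate $\lambda/t$: the
optimal regret is $\Theta(n^{1-\lambda})$ for $\lambda<1$ and $\Theta(\log^2n)$ for
$\lambda=1$, and an integral test gives the exact cost of not knowing the horizon.
\end{abstract}

\section{Introduction}

\textbf{Background.} In a two-armed Bernoulli bandit with means $\mu_1>\mu_2$, the smallest
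regret that a consistent policy can have after $n$ pulls is $(\Delta/\kappa+o(1))\log n$
\cite{lai}. Here $\Delta=\mu_1-\mu_2$, and $\kappa$ is the Kullback--Leibler divergence of the
inferior arm from the optimal one. This result takes for granted that an optimal arm is at
hand. A platform that recruits from a pool of unknown workers must first obtain one, and its
chances of doing so may worsen as it waits or as it draws down the pool.

\textbf{Stylized model.} Kalvit and Zeevi \cite{kz22} describe this situation by a reservoir
holding arms with the two means $\mu_1$ and $\mu_2$. In each period the decision maker either
replays an arm or queries a new one. A query returns an optimal arm with probability
$\alpha_i$, where the sequence $(\alpha_i)$ is non-increasing. The index $i$ is the current
time in the \emph{exogenous} model, and the rank of the query in the \emph{endogenous} model.
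They prove that regret is linear under every policy if $\sum_i\alpha_i<\infty$.

Their upper bounds for the exogenous model leave considerable room. For
$\alpha_t=ct^{-\gamma}$ with $\gamma<1$, they obtain $O((\log n)^{1/(1-\gamma)})$ given a
lower bound on $\Delta$, and $O(n^\gamma\log n)$ without one. They ask whether this difference
is intrinsic. Their bound for general profiles is $O(\alpha_n^{-1}\log n)$, which is
sub-linear only when $n\alpha_n/\log n\to\infty$.

\textbf{Challenges due to a decaying reservoir.} The policies of \cite{kz22} examine two arms
at a time and discard both when the comparison is inconclusive. Under decay, a discarded
optimal arm becomes harder and harder to replace. Keeping every arm raises a different
difficulty, namely how to divide pulls over a growing collection when the gap and the
position of the first optimal arm are both unknown. In the exogenous model, moreover, each
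period spent on testing forfeits a query that will never again be as likely to succeed.

\textbf{Contributions.} We propose a policy that keeps all its arms and tests the oldest ones
most thoroughly. The results are as follows.

\textbf{(i) Complete learning and the exact constant.} In both models, one anytime policy has
sub-linear regret whenever $\sum_i\alpha_i=\infty$. Its regret is at most
$(\Delta/\kappa+o(1))\log n$ whenever $\liminf_i i\alpha_i>1$, which covers every rate
$ct^{-\gamma}$ with $\gamma<1$ (Theorem~\ref{thm:main}). A matching lower bound holds for
Bernoulli rewards. If $\mu_1+\Delta\le1$, it holds even for policies that know $\Delta$
(Theorem~\ref{thm:lower}). This answers the question of \cite{kz22} in the negative.

\textbf{(ii) The critical exogenous rate.} For $\alpha_t=\lambda/t+O(t^{-2})$ with
$0<\lambda\le1$, we find the optimal order of regret for a known horizon, and an integral test
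for the rates attainable without it (Theorem~\ref{thm:critical}). At $\lambda=1$, an oracle
that observes types has regret $\Theta(\log n)$, while the best policy has $\Theta(\log^2n)$.

\textbf{(iii) Every endogenous reservoir.} For every non-increasing profile, the optimal order
of regret is $\log n$ plus the regret of that oracle (Theorems~\ref{thm:lower}
and~\ref{thm:endo}). In view of (ii), the two models differ in difficulty even though their
oracles perform identically.

\subsection{Related literature}

\textbf{Bandits with finitely many arm-types.} Besides \cite{kz22}, the closest works are
\cite{kz20,kz23}, which treat a static reservoir. They obtain $O(\log n)$ regret without
knowledge of the type proportions, along with $\Omega(\log n/\Delta)$ lower bounds when at
most half of the arms are optimal. The constants in their upper and lower bounds do not match,
and \cite{kz20} poses the attainable constant as an open problem. The static case of our
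results identifies it for two Bernoulli types. We take from \cite{kz20} the principle that an
arm can be certified as optimal by exhibiting a worse one. When the inferior means are
unrestricted, this principle fails and the proportion of optimal arms enters the leading term
\cite{deheide}.

\textbf{Searching for a good arm.} Identifying a heavy coin in a static two-point reservoir
takes roughly $1/(\alpha\Delta^2)$ samples \cite{malloy,ck,jhr}. Our search routine combines
two known ideas. Knockout tournaments whose later rounds use more samples appear in
\cite{feige}, and in a related form in \cite{evendar}. Pursuing several trade-offs between
breadth and depth at once appears in \cite{jhr,hyperband,ksj}. Part~2 of
Theorem~\ref{thm:lower} is a regret analogue, for decaying reservoirs, of the lower bound in
\cite{malloy}. The proof of part~1 uses an alternative with very few optimal arms, as does
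\cite[Claim~1]{jhr}.

\textbf{Finite-armed bandits.} Testing a challenger against the estimated mean of a leader
goes back to \cite{lai}. We use the Kullback--Leibler confidence bounds of \cite{gc}. Dyadic
epochs that retain an arm, so that each epoch need only succeed with constant probability, are
used in \cite{ji} to obtain minimax rates when the number of optimal arms is known. None of
these works involves a decaying supply of arms.

\subsection{Outline of the paper}

We set up the problem in \S\ref{sec:form} and describe the policy in \S\ref{sec:policy}. The
two reservoir models and all regret bounds appear in \S\ref{sec:models}, followed by open
questions in \S\ref{sec:conc}. The technical appendix contains the proofs.

\section{Problem formulation}\label{sec:form}

\textbf{Primitives.} We work in the setting of \cite{kz22}. An arm is either \emph{optimal},
with mean $\mu_1$, or \emph{inferior}, with mean $\mu_2=\mu_1-\Delta$, where $\Delta>0$. Types
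are never revealed. Given the types, all rewards are independent and lie in $[0,1]$. Every
reward of an arm has the mean of its type, but the rewards need not be identically
distributed. We call an instance \emph{Bernoulli} if all rewards lie in $\{0,1\}$.

\textbf{Reservoir access.} In each period $t=1,2,\ldots$, the decision maker either pulls an
arm she already holds, or \emph{queries} a new arm and pulls it. She holds no arms initially.
Arms are labeled $1,2,\ldots$ in order of acquisition. The law of their types is specified in
\S\ref{sec:models}.

\textbf{Admissible controls.} A policy chooses each action, possibly at random, from the past
actions and rewards. It is \emph{anytime} if it does not depend on the horizon $n$. Writing
$p_t$ for the probability that an inferior arm is pulled in period $t$, the expected regret is
\[
\E R_n=\Delta\sum_{t=1}^np_t .
\]

\textbf{Notation.} Let $d(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$ and
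$\kappa=d(\mu_2,\mu_1)$, with $\Delta/\infty=0$. Put $d^+(u,v)=d(u,v)$ if $u<v$, and
$d^+(u,v)=0$ otherwise. This function is non-increasing in $u$ and non-decreasing in $v$.
Pinsker's inequality states that $d(u,v)\ge2(u-v)^2$. Unless stated otherwise, $C$ is an
absolute constant that may change from line to line. We set
\[
K=\lfloor\log_2n\rfloor,\qquad H=\Delta^{-2}\log^2(e/\Delta),\qquad h=C_0H,
\]
where $C_0\ge1$ is an absolute constant large enough for Proposition~\ref{prop:ko} and
Lemma~\ref{lem:audit}. The quantities $H$ and $h$ are used only in the analysis.

\section{Distribution-agnostic policies}\label{sec:policy}

The policy maintains a \emph{leader} $a$, which it hopes is optimal, and a \emph{witness} $b$,
which it hopes is inferior. We first explain how the two are selected, and then how the
selection is checked.

\subsection{A seeded tournament}

The tournament places arm $i$ at node $i$ of a binary tree in which node $i$ has children $2i$
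and $2i+1$. Older arms thus enter closer to the root, where comparisons are more accurate.

\begin{algorithm}[H]
\caption{\texttt{KO}$(m,\max)$ \texttt{(Seeded knockout)}}\label{alg:ko}
\begin{algorithmic}[1]
\State If $m<16$, return arm $1$. Otherwise set $p=\lfloor\log_2m\rfloor-3$.
\For{$i=2^p-1,\,2^p-2,\ldots,1$}
\State Let $r=p-\lfloor\log_2i\rfloor$ be the height of node $i$.
\State The contestants are arm $i$ and, if $r>1$, the winners at nodes $2i$ and $2i+1$.
\State Pull each contestant $\lceil2^r/r^2\rceil$ times.
\State The contestant with the largest average over these pulls wins (ties go to the lowest label).
\EndFor
\State Return the winner at node $1$.
\end{algorithmic}
\end{algorithm}

The routine \texttt{KO}$(m,\min)$ is the same, except that the smallest average wins.

\begin{proposition}[Reach of the tournament]\label{prop:ko}
Suppose at least $m$ arms are held, and condition on the past and on their types. Each routine
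uses at most $m$ pulls. If some arm with label at most $m/h$ is optimal, then
\texttt{KO}$(m,\max)$ returns an optimal arm with probability at least $7/8$. The same holds
for inferior arms and \texttt{KO}$(m,\min)$.
\end{proposition}

\textbf{Interpretation.} The number $m/h$ of arms that are screened reliably is linear in the
budget, for every $\Delta$ at once. Losing a factor $\log m$ here would spoil the sharp rates
in Theorems~\ref{thm:critical} and~\ref{thm:endo}.

\subsection{A policy based on repeated audits}

Epoch $k\ge3$ consists of periods $2^k,\ldots,2^{k+1}-1$. The only input is a deterministic
\emph{schedule} $w=(w_k)_{k\ge3}$ with $k^{-2}\le w_k\le1$. Define
\[
m_k=\lceil w_k2^{k-3}\rceil,\qquad \ell_k=\log(2^kk^9),\qquad
\epsilon_k=\sqrt{\ell_k/(2m_k)} .
\]
Below, $x$ counts the pulls of the witness since the current pair was appointed, and
$\bar B_x$ is their average reward. The statistic $x\,d^+(\bar B_x,L_k)$ is taken to be zero
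when $x=0$.

\begin{algorithm}[H]
\caption{\texttt{AUDIT}$(w)$}\label{alg:main}
\begin{algorithmic}[1]
\State Query in periods $1,\ldots,7$. Set $(a,b)\gets(1,2)$ and $x\gets0$.
\For{epochs $k=3,4,\ldots$}
\State Pull $a$ exactly $m_k$ times. Let $L_k$ be the average of these rewards minus $\epsilon_k$.
\While{$x\,d^+(\bar B_x,L_k)<\ell_k$ and $b$ has had fewer than $m_k$ pulls in this epoch}
\State Pull $b$, and update $x$ and $\bar B_x$.
\EndWhile
\If{$x\,d^+(\bar B_x,L_k)<\ell_k$} \Comment{the audit fails}
\State Query in every period until exactly $2m_k$ periods of the epoch remain.
\State Set $a\gets\texttt{KO}(m_k,\max)$, $b\gets\texttt{KO}(m_k,\min)$, and $x\gets0$.
\State If $b=a$, replace $b$ by the lowest label different from $a$.
\EndIf
\State Pull $a$ until the epoch ends.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Policy dynamics.} Each epoch opens with an \emph{audit}, which tests whether the
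leader is strictly better than the witness. If the audit passes, the leader receives the rest
of the epoch. A failed audit lasts exactly $2m_k$ periods and is followed by
$2^k-4m_k\ge m_k$ queries. The tournaments therefore always have enough arms and enough time.

\textbf{Operating principle.} Samples of the witness are reused from one audit to the next, so
a correct pair needs only about $\ell_k/\kappa$ inferior pulls in total to survive through
epoch $k$. An incorrect pair passes with probability $O(2^{-k}k^{-6})$, which makes the cost
of false passes summable. The schedule sets the share of a failed epoch that goes to testing.
When $\sum_kw_k<\infty$, the periods lost in this way have a finite harmonic sum. This is what
preserves the chance of finding an optimal arm under decay of order $1/t$.

\section{Models of the arm-reservoir}\label{sec:models}

A \emph{profile} is a non-increasing sequence $(\alpha_i)_{i\ge1}$ of probabilities with
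$\alpha_1=c\in(0,1)$. Let $\xi_1,\xi_2,\ldots$ be independent, with
$\xi_i\sim\mathrm{Bernoulli}(\alpha_i)$. The two models of \cite{kz22} can be written as
follows.

\begin{model}[Exogenous reservoir]\label{m:exo}
A query in period $t$ returns an optimal arm if and only if $\xi_t=1$.
\end{model}

\begin{model}[Endogenous reservoir]\label{m:endo}
The $i$th query returns an optimal arm if and only if $\xi_i=1$.
\end{model}

In the notation of \cite{kz22}, $\alpha_i$ equals $\alpha(i)$ and $g(i-1)$, respectively. Our
main result covers both models with the same policy.

\begin{theorem}[Complete learning and optimal logarithmic regret]\label{thm:main}
Let $w_k=k^{-2}$. Under either model, the anytime policy \texttt{AUDIT}$(w)$ satisfies the
following.
\begin{enumerate}
\item $\E R_n=o(n)$ if and only if $\sum_i\alpha_i=\infty$.
\item If $\liminf_{i\to\infty}i\alpha_i>1$, then
\[
\limsup_{n\to\infty}\frac{\E R_n}{\log n}\le\frac{\Delta}{\kappa}\le\frac1{2\Delta}.
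\]
\end{enumerate}
\end{theorem}

For Model~\ref{m:endo}, the qualitative conclusion of part~1 can also be extracted from the
proof of \cite[Theorem~5]{kz22} by truncating the series there. For Model~\ref{m:exo}, part~1
covers profiles of order $1/t$ and $1/(t\log t)$, on which the bounds of \cite{kz22} are
vacuous. The strict inequality in the hypothesis of part~2 is needed
(Theorem~\ref{thm:critical}).

To state the lower bounds, define for real $x\ge0$
\[
q(x)=\prod_{1\le i\le x}(1-\alpha_i),\qquad Q(x)=\int_0^xq(u)\,du .
\]
An oracle that observes types, and queries until it finds an optimal arm, has regret
$\Delta\sum_{t\le n}q(t)$ in both models. This lies between $(1-c)\Delta Q(n)$ and
$\Delta Q(n)$.

\begin{theorem}[Lower bounds in the two reservoir models]\label{thm:lower}
Fix either model and any profile.
\begin{enumerate}
\item Consider a Bernoulli instance with $\mu_1<1$, and a policy that may depend on $n$.
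Suppose there is $\mu'\in(\mu_1,1]$ such that the policy has regret $o(n^\eta)$, for all
$\eta>0$, on every Bernoulli instance with means $(\mu',\mu_1)$ and a constant profile. Then
\[
\liminf_{n\to\infty}\frac{\E R_n}{\log n}\ge\frac\Delta\kappa .
\]
\item Every policy satisfies $\E R_n\ge(1-c)\Delta Q(n)$. On a Bernoulli instance with
$0<\mu_2<\mu_1<1$, every policy also satisfies
\[
\E R_n\ge(1-c)^3\,\frac{\Delta}{2\kappa}\,Q(2\kappa n).
\]
\end{enumerate}
\end{theorem}

The first bound in part~2 is the oracle argument of \cite{kz22}. The second accounts for the
noise in the rewards.

\textbf{Discussion.} The hypothesis of part~1 is a weak form of the usual consistency
requirement, and the policy of Theorem~\ref{thm:main} meets it. The constant $\Delta/\kappa$
is therefore exact for Bernoulli rewards. It does not depend on the profile. If
$\mu_1+\Delta\le1$, we may take $\mu'=\mu_1+\Delta$, so that consistency is required only on
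instances with the same gap. In that case, knowing $\Delta$ does not improve even the leading
constant.

The finite-time bounds below share one term. For $n\ge8$, let
\begin{equation}\label{eq:Gamma}
\Gamma_n=\inf_{0<\varepsilon\le\Delta/4}\left\{
\frac{\log n}{d(\mu_2+\varepsilon,\mu_1-\varepsilon)}
+C_1\frac{\log\log n+\log^3(1/\varepsilon)}{\varepsilon^2}\right\},
\end{equation}
where $C_1$ is a sufficiently large absolute constant. Letting $n\to\infty$ and then
$\varepsilon\to0$ gives $\limsup_n\Gamma_n/\log n\le1/\kappa$. Taking $\varepsilon=\Delta/4$
gives $\Gamma_n\le C\Delta^{-2}(\log n+\log^3(e/\Delta))$.

\subsection{Exogenous reservoirs}

A false pass interrupts querying, so the upper bound uses a profile capped slightly above
$1/t$. Put
\[
\phi(t)=(t+1)\log^4(t+e),\qquad \rho_t=1-\frac{\phi(t-1)}{\phi(t)},\qquad
\bar q(x)=\prod_{1\le t\le x}\bigl(1-\min\{\alpha_t,\rho_t\}\bigr).
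\]
Direct calculation gives
\begin{equation}\label{eq:rho}
\prod_{s\le t}(1-\rho_s)=\frac1{\phi(t)},\qquad
\frac1{t+1}\le\rho_t\le1-e^{-5/t},\qquad
\rho_t=\frac1t+\frac{4+o(1)}{t\log t}.
\end{equation}

\begin{theorem}[Upper bound for summable schedules]\label{thm:exo}
Suppose $\sum_kw_k\le W<\infty$. Under Model~\ref{m:exo}, for every profile and every $n\ge8$,
\texttt{AUDIT}$(w)$ satisfies
\[
\E R_n\le\Delta\Gamma_n+C_{c,W}\,\Delta\sum_{k=3}^K2^k\,\bar q(m_k/h),
\]
where $C_{c,W}$ depends only on $c$ and $W$. The bound also holds under Model~\ref{m:endo}.
\end{theorem}

Theorem~\ref{thm:main} follows from this bound. With suitable schedules, the bound is also
sharp at the critical rate.

\begin{theorem}[Optimal regret at the critical rate]\label{thm:critical}
Under Model~\ref{m:exo}, let $\alpha_t=\lambda/t+O(t^{-2})$ with $0<\lambda\le1$, so that
$Q(n)$ has order $n^{1-\lambda}$ if $\lambda<1$ and order $\log n$ if $\lambda=1$. Fix a
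Bernoulli instance with $0<\mu_2<\mu_1<1$.
\begin{enumerate}
\item With the infimum taken over all policies for horizon $n$,
\[
\inf\E R_n=\begin{cases}\Theta(n^{1-\lambda}),&\lambda<1,\\
\Theta(\log^2n),&\lambda=1.\end{cases}
\]
\item Let $\psi:\mathbb N\to[1,\infty)$ be non-decreasing. There is an anytime policy with
$\E R_n=O\bigl(Q(n)\psi(n)^\lambda\bigr)$ if and only if
\[
\sum_{n\ge1}\frac1{n\psi(n)}<\infty .
\]
\end{enumerate}
The lower bounds apply even to policies that know the means and the profile. The upper bounds
hold for all reward distributions, and are attained by \texttt{AUDIT}$(w)$ with $w$ depending
only on $n$ in part~1 and only on $\psi$ in part~2.
\end{theorem}

\textbf{Discussion.} For $\alpha_t=1/(t+1)$, an anytime policy can achieve regret
$O(\log^2n\,(\log\log n)^{1+\eta})$ for each $\eta>0$, but none can do so for $\eta=0$. For
$\lambda<1$, the same is true of $O(n^{1-\lambda}(\log n)^{\lambda+\eta})$. Taking $\psi=1$
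shows that no anytime policy stays within a constant factor of the oracle.

\subsection{Endogenous reservoirs}

Testing does not deplete an endogenous reservoir, so a constant share of each failed epoch can
be spent on it.

\begin{theorem}[Upper bound for every endogenous reservoir]\label{thm:endo}
Let $w_k=1$. Under Model~\ref{m:endo}, for every profile and every $n\ge8$,
\texttt{AUDIT}$(w)$ satisfies
\[
\E R_n\le\Delta\Gamma_n+C\Delta H\left[Q\!\left(\frac nH\right)+\frac1{1-c}\right].
\]
\end{theorem}

\textbf{Comparison of theoretical performance.} By Theorems~\ref{thm:lower}
and~\ref{thm:endo}, the best regret of a consistent policy on a Bernoulli instance with
$\mu_1<1$ is
\[
\Theta\bigl(\log n+Q(n)\bigr).
\]
This holds for every profile, and one anytime policy attains it. The dependence on the gap is
also nearly sharp. If $c\le1/2$ and both means lie in $[1/4,3/4]$, then
$2\Delta^2\le\kappa\le16\Delta^2/3$, so $\Delta HQ(n/H)$ exceeds the second bound of
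Theorem~\ref{thm:lower}.2 by a factor of at most $C\log^2(e/\Delta)$. Finally, the profile
$\alpha_i=1/(i+1)$ separates the models: the optimal regret is of order $\log n$ under
Model~\ref{m:endo} and $\log^2n$ under Model~\ref{m:exo}.

\section{Concluding remarks}\label{sec:conc}

With two arm-types and $\liminf_ii\alpha_i>1$, the need to acquire arms adds nothing to the
leading term of the regret. Three questions remain open. For exogenous profiles that
oscillate around $1/t$ or decay faster than $1/t$, we characterize when sub-linear regret is
possible, but we do not claim that Theorem~\ref{thm:exo} gives the optimal rate. We do not
know whether the factor $\log^2(e/\Delta)$ in $H$ is needed. With more than two types, a
single witness no longer certifies the leader, and the optimal constant is unknown to us.

\newpage
\appendix

\section*{Technical appendix: General organization}
\begin{enumerate}
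\item Appendix~\ref{app:aux} records two standard concentration bounds.
\item Appendix~\ref{app:ko} proves Proposition~\ref{prop:ko}.
\item Appendix~\ref{app:alg} analyzes Algorithm~\ref{alg:main} and proves
Theorems~\ref{thm:endo}, \ref{thm:exo} and~\ref{thm:main}.
\item Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.
\item Appendix~\ref{app:crit} proves Theorem~\ref{thm:critical}.
\end{enumerate}

\section{Auxiliary results}\label{app:aux}

\begin{fact}[\cite{hoeffding,gc}]\label{fact}
Let $X_1,X_2,\ldots$ be independent $[0,1]$-valued variables with common mean $\mu$ and running
averages $\bar X_x$.
\begin{enumerate}
\item For $u>0$ and $0\le z<\mu$,
\[
\Pb(\exists\,x\ge u:\bar X_x\le z)\le e^{-u\,d(z,\mu)}\le e^{-2u(\mu-z)^2}.
\]
The symmetric statement holds for upward deviations.
\item For $\ell>1$ and $M\ge2$,
\[
\Pb\bigl(\exists\,x\le M:x\,d^+(\bar X_x,\mu)\ge\ell\bigr)\le\lceil\ell\log M\rceil e^{1-\ell}.
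\]
\end{enumerate}
\end{fact}

Part~1 is the Chernoff--Hoeffding bound, with the maximal inequality for non-negative
supermartingales in place of Markov's inequality. Part~2 is the peeling bound of \cite{gc},
whose argument we recall. Assume $0<\mu<1$, the other cases being trivial. Cover $[1,M]$ by
$\lceil\ell\log M\rceil$ intervals of the form $[u,u\ell/(\ell-1)]$. On such an interval the
event forces $d^+(\bar X_x,\mu)\ge(\ell-1)/u$ for some $x\ge u$. By part~1, this has
probability at most $e^{1-\ell}$.

\section{Proof of Proposition~\ref{prop:ko}}\label{app:ko}

There are $2^{p-r}$ nodes of height $r$, so the number of pulls is at most
\[
3\sum_{r=1}^p2^{p-r}\left(\frac{2^r}{r^2}+1\right)
\le3\left(\frac{\pi^2}6+1\right)2^p<2^{p+3}\le m .
\]
Let $r_0$ be the least integer $r\ge8$ with $\Delta^22^r/r^2\ge4$. Then $2^{r_0}\le CH$, so
$h\ge2^{r_0+4}$ if $C_0$ is large. Suppose arm $i\le m/h$ is optimal. Then $m\ge16$, and
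$2^p>m/16$ gives $i<2^{p-r_0}$. Thus node $i$ belongs to the tree and has height at least
$r_0$.

Follow the path from node $i$ to the root. If the final winner is inferior, there is a first
node on this path whose winner is inferior, and that node has an optimal contestant. Consider
a node of height $r$, and condition on its contestants, one of which is optimal. Each
contestant receives $j\ge2^r/r^2$ fresh pulls. Hoeffding's inequality for $2j$ variables shows
that a given inferior contestant ties or beats the optimal one with probability at most
$e^{-j\Delta^2}$. There are at most two inferior contestants.

For $r\ge8$, the quantity $2^r/r^2$ grows by a factor of at least $3/2$ at each step. The
probability of an inferior final winner is therefore at most
\[
2\sum_{r\ge r_0}e^{-\Delta^22^r/r^2}\le2\sum_{s\ge0}e^{-4(3/2)^s}
\le2\sum_{s\ge0}e^{-4-2s}<\frac18 .
\]
Replacing each reward $X$ by $1-X$ gives the claim for \texttt{KO}$(m,\min)$.\done

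\section{Analysis of Algorithm~\ref{alg:main}}\label{app:alg}

The two lemmas below hold for both models and every schedule. Call a pair \emph{correct} if
its leader is optimal and its witness is inferior. Write $\mu(a)$ for the mean of arm $a$.
Since there are two types, an incorrect pair has $\mu(a)\le\mu(b)$. Let $(a_k,b_k)$ be the pair
audited in epoch $k$, and define the events
\begin{align*}
I_k&=\{(a_k,b_k)\text{ is incorrect}\},&S_k&=\{\text{the audit in epoch $k$ fails}\},\\
F_k&=I_k\setminus S_k,&E_k&=S_k\setminus I_k,
\end{align*}
and
\[
U_k=S_k\cap\{\text{the arms with labels at most $m_k/h$ do not include both types}\}.
\]
On $S_k$, all of these arms are acquired before the tournaments of epoch $k$ begin.

Suppose a pair is appointed in epoch $s$, where $s=2$ stands for the first seven periods. Let
$\bar B^s_x$ be the average of the next $x$ rewards in the reward sequence of its witness,
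whether or not they are ever observed. Given the past and the types at the time of
appointment, these rewards are independent and have the mean of the witness. While the pair is
retained, its witness is pulled only in audits, so $\bar B_x=\bar B^s_x$. We apply
Fact~\ref{fact} conditionally to each such sequence and take union bounds over $s$. The samples
of the leader are fresh in every epoch, so
\begin{equation}\label{eq:L}
\Pb\bigl(L_k>\mu(a_k)\bigr)\le e^{-\ell_k},\qquad
\Pb\bigl(L_k<\mu(a_k)-2\epsilon_k\bigr)\le e^{-\ell_k}.
\end{equation}

\begin{lemma}[Errors of the audit]\label{lem:audit}
For every $k\ge3$,
\[
\Pb(F_k)\le C2^{-k}k^{-6},\qquad \Pb(E_k)\le\Pb(U_k)+2^{-k}k^{-8}.
\]
\end{lemma}

\textit{Proof.} Throughout epoch $k$ we have $x\le\sum_{j\le k}m_j\le2^k$. On
$F_k\cap\{L_k\le\mu(a_k)\}$ we have $L_k\le\mu(b_k)$. Hence, for some $s<k$ and $x\le2^k$, the
witness $b$ appointed in epoch $s$ satisfies $x\,d^+(\bar B^s_x,\mu(b))\ge\ell_k$. By
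\eqref{eq:L} and Fact~\ref{fact}.2,
\[
\Pb(F_k)\le e^{-\ell_k}+k\lceil\ell_kk\log2\rceil e^{1-\ell_k}\le Ck^3e^{-\ell_k}=C2^{-k}k^{-6}.
\]
If $m_k<h$, then $U_k=S_k\supseteq E_k$, and the second claim holds. Suppose instead that
$m_k\ge h$. Since $m_k\ge2^{k-3}/k^2$, we have $\ell_k\le C\log(em_k)$. The function
$\log(em)/m$ decreases for $m\ge1$, so for large $C_0$,
\[
\epsilon_k^2\le C\log(eh)/h\le\Delta^2/16 .
\]
By \eqref{eq:L} and Fact~\ref{fact}.1, outside an event of probability $ke^{-\ell_k}$, we have
$L_k\ge\mu(a_k)-2\epsilon_k$, and the sequence of the current witness satisfies
$\bar B^s_x\le\mu(b_k)+\epsilon_k$ for all $x\ge m_k$. A failed audit ends with $x\ge m_k$. For
a correct pair, these inequalities would then give
$L_k-\bar B_x\ge\Delta-3\epsilon_k\ge\epsilon_k$, and so
\[
x\,d^+(\bar B_x,L_k)\ge2m_k\epsilon_k^2=\ell_k .
\]
This contradicts failure. Thus $\Pb(E_k)\le ke^{-\ell_k}=2^{-k}k^{-8}$.\done

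\begin{lemma}[Regret decomposition]\label{lem:master}
For $n\ge8$,
\[
\E R_n\le\Delta\Gamma_n+12\Delta\sum_{k=3}^K2^k\Pb(U_k).
\]
\end{lemma}

\textit{Proof.} We count inferior pulls through the end of epoch $K$.

\emph{Step 1: bad epochs.} Call epoch $k$ \emph{bad} if $I_k\cup S_k=I_k\cup E_k$ occurs. Let
$\beta_k$ be the probability of this event, and put $\Sigma=\sum_{k=3}^K2^k\beta_k$. If
$I_{k+1}$ occurs and $S_k$ does not, then $F_k$ occurs. The event $S_k\setminus U_k$ is
determined by the past and the types before the tournaments of epoch $k$. On this event,
Proposition~\ref{prop:ko} yields a correct pair with conditional probability at least $3/4$.
Hence
\[
\beta_{k+1}\le\tfrac14\beta_k+\Pb(F_k)+\Pb(U_k)+\Pb(E_{k+1}).
\]
Multiply by $2^{k+1}$, sum over $3\le k<K$, and apply Lemma~\ref{lem:audit}. This gives
$\Sigma\le\Sigma/2+C+3\sum_{k=3}^K2^k\Pb(U_k)$, so
\begin{equation}\label{eq:Sigma}
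\Sigma\le C+6\sum_{k=3}^K2^k\Pb(U_k).
\end{equation}

\emph{Step 2: dismissed witnesses.} In an epoch that is not bad, the only inferior pulls are
those of the witness. A pair dismissed in epoch $k\le K$ has made at most $2^k$ witness pulls
in total, and epoch $k$ is then bad. At most one pair is dismissed per epoch, so dismissed
pairs contribute at most $\Sigma$ in expectation. Let $X$ be the value of $x$ at the end of
epoch $K$ if that epoch is not bad, and let $X=0$ otherwise. Then
\begin{equation}\label{eq:dec}
\E R_n\le\Delta\,(7+2\Sigma+\E X).
\end{equation}

\emph{Step 3: the last witness.} Fix $\varepsilon\in(0,\Delta/4]$ and put
$d_\varepsilon=d(\mu_2+\varepsilon,\mu_1-\varepsilon)\ge\Delta^2/2$. Let $T$ be the supremum of
those $x$ for which some witness $b$, appointed in an epoch $s<K$, has
$\bar B^s_x>\mu(b)+\varepsilon$. Set $T=0$ if there is no such $x$. By Fact~\ref{fact}.1,
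\[
\E T\le\int_0^\infty\min\{1,Ke^{-2\varepsilon^2u}\}\,du=\frac{1+\log K}{2\varepsilon^2}.
\]
Suppose $X>1+T$, and let $k$ be the epoch of the $X$th pull of the last witness. The test made
just before that pull gave $(X-1)\,d^+(\bar B_{X-1},L_k)<\ell_k\le\ell_K$. Also
$\bar B_{X-1}\le\mu_2+\varepsilon$. If $L_k\ge\mu_1-\varepsilon$, it follows that
$X-1<\ell_K/d_\varepsilon$. Otherwise we use $X\le2^k$. In all cases,
\[
X\le1+T+\frac{\ell_K}{d_\varepsilon}+\sum_{k=3}^K2^k\,\one\{L_k<\mu(a_k)-\varepsilon\}.
\]
If $2\epsilon_k\le\varepsilon$, the $k$th summand has expectation at most $k^{-9}$ by
\eqref{eq:L}. If $2\epsilon_k>\varepsilon$, then $m_k<2\ell_k/\varepsilon^2$, so
$2^k\le Ck^3/\varepsilon^2$. The sum of $2^k$ over such $k$ is at most
$C\varepsilon^{-2}\log^3(1/\varepsilon)$. Since $\ell_K\le\log n+9\log K$, we obtain
\[
\E X\le\frac{\log n}{d_\varepsilon}+C\,\frac{\log\log n+\log^3(1/\varepsilon)}{\varepsilon^2}.
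\]
Combine this with \eqref{eq:Sigma} and \eqref{eq:dec}, absorb the additive constants into
$C_1$, and take the infimum over $\varepsilon$.\done

It remains to bound $\Pb(U_k)$. Let $N=\lfloor m_k/h\rfloor$ and
\[
Z_k=S_k\cap\{\text{arms }1,\ldots,N\text{ are all inferior}\}.
\]
In either model, each query returns an optimal arm with conditional probability at most $c$.
Therefore
\begin{equation}\label{eq:U}
\Pb(U_k)\le\Pb(Z_k)+c^N .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:endo}}

Under Model~\ref{m:endo}, $Z_k$ implies $\xi_1=\cdots=\xi_N=0$, so $\Pb(Z_k)\le q(N)$. The
function $f(u)=q(u)+c^{\lfloor u\rfloor}$ is non-increasing, and $m_k=2^{k-3}$. Thus
\[
\sum_{k=3}^K2^k\Pb(U_k)\le\sum_{k=3}^K2^kf\!\left(\frac{2^k}{8h}\right)
\le2\int_0^nf\!\left(\frac u{8h}\right)du
\le16h\left[Q\!\left(\frac n{8h}\right)+\frac1{1-c}\right].
\]
Since $h=C_0H$ and $Q$ is increasing, Lemma~\ref{lem:master} gives the result.\done

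\subsection{Proof of Theorem~\ref{thm:exo}}

By \eqref{eq:rho}, $\bar q(N)\ge1/\phi(N)$. As $\sup_Nc^N\phi(N)<\infty$, it follows that
$c^N\le C_c\,\bar q(N)$. In view of Lemma~\ref{lem:master} and \eqref{eq:U}, it suffices to
prove $\Pb(Z_k)\le C_W\bar q(N)$. Under Model~\ref{m:endo} this follows from $q\le\bar q$, so
consider Model~\ref{m:exo}.

If the audit in epoch $j$ fails, the policy queries in every period of that epoch except the
first $2m_j$ and the last $2m_j$. Let $\mathcal T$ be the union over $j\ge3$ of these
exceptional periods. It is a deterministic set, and
\begin{equation}\label{eq:harm}
\sum_{t\in\mathcal T}\frac1t\le\sum_{j\ge3}\frac{4m_j}{2^j}\le\frac W2+1 .
\end{equation}
On $Z_k$, every arm acquired by period $N$ is inferior, because its label is at most $N$. Hence
$I_j$ occurs for every epoch $j$ with $2^j\le N$. Let $j$ be the last such epoch in which $F_j$
occurs. If there is none, take $j=2$, and let $F_2$ denote the whole sample space. Every later
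epoch that starts by period $N$ has a failed audit. Consequently $\xi_t=0$ for all $t$ in
\[
\mathcal Q_j=\{t:2^{j+1}\le t\le N\}\setminus\mathcal T .
\]
The event $F_j$ is determined before period $2^{j+1}$, so it is independent of
$(\xi_t)_{t\ge2^{j+1}}$. A union bound gives
\[
\Pb(Z_k)\le\sum_{j\ge2}\Pb(F_j)\prod_{t\in\mathcal Q_j}(1-\alpha_t).
\]
In the product defining $\bar q(N)$, bound the $t$th factor below by $1-\alpha_t$ for
$t\in\mathcal Q_j$, and by $1-\rho_t$ otherwise. Then \eqref{eq:rho} and \eqref{eq:harm} give
\[
\bar q(N)\ge\frac{e^{-5(W/2+1)}}{\phi(2^{j+1})}\prod_{t\in\mathcal Q_j}(1-\alpha_t).
\]
By Lemma~\ref{lem:audit}, $\Pb(F_j)\phi(2^{j+1})\le Cj^{-2}$. Summing over $j$ yields
$\Pb(Z_k)\le Ce^{5W/2}\bar q(N)$.\done

\subsection{Proof of Theorem~\ref{thm:main}}

\textit{Part 1.} If $\sum_i\alpha_i<\infty$, then $\inf_tq(t)>0$. Since $p_t\ge q(t)$, regret
is linear, as shown in \cite{kz22}.

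Suppose $\sum_i\alpha_i=\infty$. Cauchy's condensation test gives
$\sum_j2^j\alpha_{2^j}=\infty$, and hence $\sum_j\min\{2^j\alpha_{2^j},1/2\}=\infty$. Applying
the test again gives $\sum_t\min\{\alpha_t,1/(2t)\}=\infty$. Because $\rho_t\ge1/(2t)$, we get
$\bar q(x)\to0$. Since $m_k\to\infty$, the sum in Theorem~\ref{thm:exo} is $o(2^K)=o(n)$.

\textit{Part 2.} By \eqref{eq:rho}, $\alpha_t\ge\rho_t$ for all large $t$, so
$\bar q(x)=O(1/\phi(x))$. With $m_k=\Theta(2^k/k^2)$ we have $\phi(m_k/h)=\Theta(2^kk^2)$. The
$k$th term of the sum in Theorem~\ref{thm:exo} is therefore $O(k^{-2})$. Thus
$\E R_n\le\Delta\Gamma_n+O(1)$, and the claim follows from
$\limsup_n\Gamma_n/\log n\le1/\kappa$ and $\kappa\ge2\Delta^2$.\done

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Proof of part 1}

Let $J$ be the number of queries and $M$ the number of inferior pulls in the first $n$ periods.
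Each query is an inferior pull with conditional probability at least $1-c$, so
$\E M\ge(1-c)\E J$. It suffices to consider a subsequence of horizons along which
$\E M\le A\log n$ for some constant $A>0$. Fix $\eta\in(0,1/2)$, and put
\[
B=\frac{A}{(1-c)\eta},\qquad \mathcal E=\{J\le B\log n\}.
\]
Markov's inequality gives $\Pb(\mathcal E)\ge1-\eta$.

Let $\Pb_1$ be the law under which types are drawn as in the given instance, but both types pay
Bernoulli$(\mu_1)$ rewards. The law of the observations under $\Pb_1$ does not depend on the
profile. Choose $\theta\in(0,1)$ with $(1-\theta)^B\ge e^{-\eta}$. Let $\Pb'$ be the law of the
Bernoulli instance with means $(\mu',\mu_1)$ and constant profile $\theta$. Then
\[
\Pb'(\text{all arms acquired by period $n$ are inferior})=\E_1\bigl[(1-\theta)^J\bigr]
\ge n^{-\eta}\,\Pb_1(\mathcal E).
\]
The expected regret under $\Pb'$ is thus at least $(\mu'-\mu_1)n^{1-\eta}\Pb_1(\mathcal E)$.
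The hypothesis forces $\Pb_1(\mathcal E)\le n^{-1+2\eta}$ for large $n$.

By the chain rule, the relative entropy of $\Pb$ with respect to $\Pb_1$, for the types and
observations of the first $n$ periods, equals $\kappa\,\E M$. The data-processing inequality,
used as in \cite{gms}, gives
\[
\kappa\,\E M\ge d\bigl(\Pb(\mathcal E),\Pb_1(\mathcal E)\bigr)
\ge\Pb(\mathcal E)\log\frac1{\Pb_1(\mathcal E)}-\log2
\ge(1-\eta)(1-2\eta)\log n-\log2 .
\]
Since $\E R_n=\Delta\E M$ and $\eta$ is arbitrary, the result follows.\done

\subsection{Proof of part 2}

Say that an arm occupies \emph{slot} $i$ if its type is determined by $\xi_i$. In both models,
slots are determined by the actions, and the arms held in period $t$ occupy slots at most $t$.
Hence $p_t\ge q(t)\ge(1-c)q(t-1)$. Summing over $t$ gives the first bound.

For the second, fix $t$. Let $\Pb_0$ be the law of the observations when every reward is
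Bernoulli$(\mu_2)$, and let $A_t$ be the slot played in period $t$. Let $n_i$ be the number of
rewards observed from slot $i$ before period $t$. Let $\Lambda_i$ be their likelihood ratio of
Bernoulli$(\mu_1)$ to Bernoulli$(\mu_2)$, with $\Lambda_i=1$ if $n_i=0$. The usual martingale
identities give
\[
\E_0\Lambda_i=1,\qquad \E_0[-\log\Lambda_i]=\kappa\,\E_0n_i .
\]
Given $\xi$, the history up to and including the action in period $t$ has density
$\prod_{i\le t}\Lambda_i^{\xi_i}$ with respect to $\Pb_0$. Averaging over $\xi$ on the event
$\{\xi_{A_t}=0\}$ gives
\begin{equation}\label{eq:mix}
p_t=\E_0\prod_{i=1}^tz_i,\qquad
z_i=\begin{cases}1-\alpha_i,&i=A_t,\\ 1-\alpha_i+\alpha_i\Lambda_i,&i\ne A_t.\end{cases}
\end{equation}
Put $\nu_i=-\log(1-\alpha_i)\ge\alpha_i$. Clearly $-\log z_i\le\nu_i$. We claim that also
\[
-\log z_i\le\alpha_i(\Lambda_i-1-2\log\Lambda_i)+2\nu_i\one\{A_t=i\}.
\]
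For $i\ne A_t$, concavity gives $-\log z_i\le-\alpha_i\log\Lambda_i$, and
$\Lambda_i-1-\log\Lambda_i\ge0$. For $i=A_t$, the claim follows from
$u-1-2\log u\ge1-2\log2>-1$. Taking expectations in the two bounds,
\[
\E_0[-\log z_i]\le\nu_i\min\{1,v_i\},\qquad v_i=2\kappa\,\E_0n_i+2\Pb_0(A_t=i).
\]
The $v_i$ sum to $v=2\kappa(t-1)+2$, and the $\nu_i$ are non-increasing. Applying Jensen's
inequality to \eqref{eq:mix}, we obtain
\[
-\log p_t\le\sum_{i\le t}\nu_i\min\{1,v_i\}\le\sum_{i\le\lceil v\rceil}\nu_i .
\]
Thus $p_t\ge q(\lceil v\rceil)\ge(1-c)^3q(2\kappa(t-1))$. Finally,
$\sum_{t=1}^nq(2\kappa(t-1))\ge\int_0^nq(2\kappa u)\,du=Q(2\kappa n)/(2\kappa)$.\done

\section{Proof of Theorem~\ref{thm:critical}}\label{app:crit}

In this appendix, $C$ may depend on the means and the profile, but not on time or on the
policy. The assumption on the profile gives $q(x)=\Theta((1+x)^{-\lambda})$. By condensation,
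the series in the theorem converges if and only if $\sum_k1/\psi(2^k)<\infty$.

\subsection{Upper bounds}

By \eqref{eq:rho}, $\alpha_t\le\rho_t$ for all large $t$, including when $\lambda=1$. Hence
$\bar q(x)\le C(1+x)^{-\lambda}$, and Theorem~\ref{thm:exo} gives
\begin{equation}\label{eq:critup}
\E R_n=O\Bigl(\log n+\sum_{k=3}^K2^{k(1-\lambda)}w_k^{-\lambda}\Bigr),
\end{equation}
uniformly over schedules with $\sum_kw_k\le W$.

For part~1, take $w_k=\max\{k^{-2},(K+1-k)^{-2},1/K\}$ for $k\le K$, and $w_k=k^{-2}$ for
$k>K$. Then $\sum_kw_k\le4$. If $\lambda<1$, the sum in \eqref{eq:critup} is at most
$\sum_{k\le K}2^{k(1-\lambda)}(K+1-k)^{2\lambda}=O(n^{1-\lambda})$. If $\lambda=1$, it is at
most $K^2$.

For part~2, take $w_k=\max\{k^{-2},1/\psi(2^k)\}$, which is summable when the series converges.
The sum in \eqref{eq:critup} is then at most
$\psi(n)^\lambda\sum_{k\le K}2^{k(1-\lambda)}=O(Q(n)\psi(n)^\lambda)$.

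\subsection{Lower bounds}

The next lemma expresses the conflict between querying and testing.

\begin{lemma}[A constraint on every policy]\label{lem:constraint}
Under the assumptions of Theorem~\ref{thm:critical}, every policy satisfies
\[
\sum_{t\ge1}t^{-2}p_t^{-1/\lambda}\le C .
\]
\end{lemma}

A policy designed for a finite horizon is extended arbitrarily beyond it.

\textit{Proof.} We use $\Pb_0$ and \eqref{eq:mix}. Slots are now periods of acquisition. Let
$\mathcal D$ be the random set of periods in which the policy replays an arm, and put
\[
D_t=1+|\mathcal D\cap[1,t]|,\qquad G_t=\sum_{s\in\mathcal D,\ s\le t}\frac1s,\qquad
V_t=D_te^{-G_t}.
\]
Period $1$ is a query, so $D_t\le t$.

\emph{Step 1: a pathwise bound.} For $s\in\mathcal D$ we have
$e^{-G_s}/s\le e^{-G_{s-1}}-e^{-G_s}$. Since $G$ is non-decreasing and
$\sum_{t\ge s}t^{-2}\le2/s$,
\begin{equation}\label{eq:path}
\sum_{t\ge1}\frac{V_t}{t^2}
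\le\sum_{t\ge1}\frac1{t^2}+\sum_{s\in\mathcal D}e^{-G_s}\sum_{t\ge s}\frac1{t^2}
\le2+2\sum_{s\in\mathcal D}\frac{e^{-G_s}}s\le4 .
\end{equation}

\emph{Step 2: first pulls carry bounded information.} If $s\notin\mathcal D$, let $Y_s$ be the
likelihood ratio of the single reward observed in period $s$. If $s\in\mathcal D$, let $Y_s=1$.
Put $y_s=1+\alpha_s(Y_s-1)$. The $Y_s$ are bounded by $\mu_1/\mu_2$ and have conditional mean
one under $\Pb_0$. Since $y_s\ge1-c$,
\[
|\log y_s-\alpha_s(Y_s-1)|\le C\alpha_s^2 .
\]
Because $\sum_s\alpha_s^2<\infty$, the martingale $\sum_{s\le t}\alpha_s(Y_s-1)$ has second
moments bounded by $C$. Doob's maximal inequality now gives an event $\mathcal E$ with
$\Pb_0(\mathcal E)\ge1/2$ on which
\begin{equation}\label{eq:good}
\sup_{t\ge1}\Bigl|\sum_{s\le t}\log y_s\Bigr|\le C .
\end{equation}

\emph{Step 3: bounding the product in \eqref{eq:mix}.} Fix $t$ and split the product at $D_t$.
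We always have $z_s\ge1-\alpha_s$. If $s\in\mathcal D$, then slot $s$ is empty and $z_s=1$.
Therefore
\[
\prod_{s\le D_t}z_s\ge q(D_t)\prod_{s\in\mathcal D,\ s\le D_t}(1-\alpha_s)^{-1}
\ge C^{-1}D_t^{-\lambda}e^{\lambda G_{D_t}}\ge C^{-1}V_t^{-\lambda}.
\]
The last step uses $G_t-G_{D_t}\le1$. Indeed, this difference has fewer than $D_t$ terms, each
smaller than $1/D_t$.

For $D_t<s\le t$, we have $z_s=y_s$ unless $s=A_t$ or the arm in slot $s$ was replayed before
period $t$. There are at most $D_t$ such exceptions. Each of them satisfies
\[
\frac{z_s}{y_s}\ge\frac{1-\alpha_s}{1+\alpha_s\mu_1/\mu_2}\ge e^{-C/s}\ge e^{-C/D_t}.
\]
Together with \eqref{eq:good}, this shows that $\prod_{D_t<s\le t}z_s\ge C^{-1}$ on
$\mathcal E$.

\emph{Step 4: conclusion.} By \eqref{eq:mix}, Step~3 and the convexity of
$u\mapsto u^{-\lambda}$,
\[
p_t\ge C^{-1}\E_0\bigl[V_t^{-\lambda}\mid\mathcal E\bigr]
\ge C^{-1}\bigl(\E_0[V_t\mid\mathcal E]\bigr)^{-\lambda}.
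\]
Thus $p_t^{-1/\lambda}\le C\,\E_0[V_t\mid\mathcal E]$. The event $\mathcal E$ does not depend
on $t$. Divide by $t^2$, sum over $t$, and apply \eqref{eq:path}.\done

We now deduce the lower bounds. For a non-empty set $I\subseteq\{1,\ldots,n\}$, let
$\sigma(I)=\sum_{t\in I}t^{-2}p_t^{-1/\lambda}$. H\"older's inequality gives
\[
\sum_{t\in I}t^{-2\lambda/(1+\lambda)}
\le\Bigl(\sum_{t\in I}p_t\Bigr)^{1/(1+\lambda)}\sigma(I)^{\lambda/(1+\lambda)},
\]
and therefore
\begin{equation}\label{eq:holder}
\E R_n\cdot\sigma(I)^\lambda\ge\Delta\Bigl(\sum_{t\in I}t^{-2\lambda/(1+\lambda)}\Bigr)^{1+\lambda}.
\end{equation}

\textit{The case $\lambda<1$.} Take $I=(n/2,n]$. The right side of \eqref{eq:holder} has order
$n^{1-\lambda}$, and $\sigma(I)\le C$. This proves part~1. If an anytime policy has
$\E R_n=O(n^{1-\lambda}\psi(n)^\lambda)$, then $\sigma(I)=\Omega(1/\psi(n))$. The intervals for
$n=2^k$ are disjoint, so Lemma~\ref{lem:constraint} gives $\sum_k1/\psi(2^k)<\infty$.

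\textit{The case $\lambda=1$.} Take $I=(\sqrt n,n]$. The right side of \eqref{eq:holder} has
order $\log^2n$, which proves part~1. If an anytime policy has $\E R_n=O(\psi(n)\log n)$, then
$\sigma(I)=\Omega(\log n/\psi(n))$. The intervals for $n=2^{2^j}$ are disjoint, so
$\sum_j2^j/\psi(2^{2^j})<\infty$. By condensation, $\sum_k1/\psi(2^k)<\infty$.\done

\end{document}
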